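# Optimal Mahalanobis Scoring under Adaptive Poisoning via Averaged Trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

The stealthiness of a backdoor is often measured by the Mahalanobis distance between a poisoned sample and the target class. He et al. (2024) proved that this distance can be recovered from the poisoned data when the class is uniform on a disc and one fixed poison is inserted. We allow $n$ clean samples in any dimension $d<n$, and an attacker who sees them, deletes $m$ of them and inserts $m$ arbitrary points. The ordinary sample distance then fails, so we introduce a trimmed version. For classes that are uniform on an unknown ellipsoid, and for Gaussian classes, its relative error is at most of order

$$\frac1{\sqrt{n-d}}+\frac{m}{n-d}\log\frac{en}{n-d},$$

with sub-Gaussian deviations, whenever this quantity is below a small constant. For Gaussian classes we prove that no estimator does better. When $d/n\to1$ and the second term dominates, we also determine its optimal leading constant, which is $2$.

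## 1 Introduction

A backdoor attacker adds a trigger to some training samples and relabels them as a target class (Gu et al., 2017). Many defenses look for these samples among the outliers of that class in the latent space. He et al. (2024) proposed confidence-driven boundary sampling (CBS), which poisons samples that already lie close to the target class.

Their main result, Theorem 4.2, concerns $n$ samples from a disc of radius $r$ centered at the origin, together with one fixed poison $\tilde x$. It states that the squared sample Mahalanobis distance of the poison satisfies

$$\mathbb P\left(\left|d_M^2-4\|\tilde x\|^2/r^2\right|\ge t\right)\le c_1e^{-c_2t^2n},\tag{1}$$

and the proof treats small $t$. The score seen by the defender therefore reveals how far the poison really is from the class.

Actual attacks use many poisons, choose them after seeing the data, and operate in latent spaces whose dimension can be comparable to the class size. Poisons can then hide one another. This leads to the question studied here:

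> *How accurately can the Mahalanobis distance be recovered from a high-dimensional class that has been adaptively poisoned?*

We answer it with matching upper and lower bounds. The table compares orders of relative error.

| Result | Class | Poisons | Error |
|---|---|---|---|
| He et al. (2024) | disc, $d=2$ | one, fixed | $n^{-1/2}$ |
| Classical Wishart theory | Gaussian | none | $(n-d)^{-1/2}$ |
| Robust mean and covariance (Minasyan & Zhivotovskiy, 2023) | well-conditioned Gaussian | $m$, adaptive | $\sqrt{d/n}+m/n$ |
| **This paper** | ellipsoid or Gaussian | $m$, adaptive | $\frac1{\sqrt{n-d}}+\frac m{n-d}\log\frac{en}{n-d}$ |

In particular, the error is $O(n^{-1/2}+m/n)$ for all $d\le0.99n$, with no dependence on the dimension. As $d$ approaches $n$, a logarithmic factor appears and cannot be removed. For Gaussian classes and $m\ge1$, consistent recovery is possible **if and only if**

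$$m=o\left(\frac{n-d}{\log(en/(n-d))}\right).$$

## 2 Related works

### 2.1 Backdoor attacks and outlier detection

Spectral signatures (Tran et al., 2018) and SPECTRE (Hayase et al., 2021) detect poisons using the covariance of latent features. Recent theory studies attack success and trigger strength in Gaussian mixtures (Flynn et al., 2026; Seddik & Seddik, 2026). The closest result on our question is (1).

### 2.2 Estimating Mahalanobis distances

For clean data, quadratic forms of inverse or regularized sample covariance matrices are well understood (El Karoui & Kösters, 2011; Fan et al., 2026; Ma & Misiakiewicz, 2026). Those results assume independent observations.

Under contamination, one can estimate the whole covariance matrix (Chen et al., 2018; Minasyan & Zhivotovskiy, 2023; Ozminkowski et al., 2026). This controls all query points at once. Without structural assumptions, however, it costs $\sqrt{d/n}$ in operator norm, which does not vanish when $d$ is proportional to $n$. Affine equivariant scatter estimators can avoid breakdown under about $(n-d)/2$ outliers (Davies, 1987). Our lower bound shows that accuracy can be lost much earlier.

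Several of our ingredients are classical. Optimizing over subsets comes from least trimmed squares and robust distances (Rousseeuw, 1984; Rousseeuw & van Zomeren, 1990), and averaging over trimming levels is in the spirit of L-estimators. Projecting out a design matrix to expose sparse corruptions follows Candès & Tao (2005). Verzelen (2012) obtained related logarithmic barriers in sparse regression by second-moment arguments. Couplings are a standard source of robust lower bounds (Diakonikolas & Kane, 2023), and bounding a Hamming transport cost by a divergence goes back to Marton (1986). To our knowledge, the rate above, its constant, and the coupling bound in Lemma 7.6 are new.

## 3 Definition and Notation

### 3.1 Threat model

Let $2\le d<n$. The clean target class $\mathcal C$ consists of independent points $x_i=\mu+\Sigma^{1/2}Y_i$, $i\le n$, where $\mu\in\mathbb R^d$ and $\Sigma\succ0$ are unknown.

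The law of $Y_i$ has a known index $\nu\in\{1,2,\dots,\infty\}$. For finite $\nu$, the vector $Y_i$ consists of the first $d$ coordinates of a uniform point on the sphere of radius $\sqrt{d+\nu}$ in $\mathbb R^{d+\nu}$. For $\nu=\infty$, it is standard Gaussian. It always has identity covariance. The case $\nu=2$ gives the uniform law on a ball, and hence includes the model of He et al.

An **attack with budget $m$** sees $\mathcal C$, deletes at most $m$ points and inserts at most $m$ arbitrary points. It may use randomness and side information. This covers every selection rule and trigger, including clean-label attacks. The defender knows $n$ and $\nu$ and receives the resulting multiset $\tilde{\mathcal C}$.

### 3.2 The scoring problem

For a query $x$ that is fixed, or independent of $\mathcal C$, the defender estimates

$$\Delta(x)=(x-\mu)^\top\Sigma^{-1}(x-\mu).$$

For a ball of radius $r$, this equals $(d+2)\|x-\mu\|^2/r^2$. The query may itself be an inserted point. Section 5 treats queries selected using the data. We write

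$$\operatorname{err}(x)=\left|\log\frac{1+\hat\Delta(x)}{1+\Delta(x)}\right|,\qquad k=n-d,\qquad\Lambda=\log\frac{en}{k}.$$

A subscript $J$ on a vector or data matrix restricts it to the rows in $J$.

## 4 Method

We first explain why the sample distance must be replaced, and then give the new estimator and its analysis.

### 4.1 Revisit the sample distance

Give each point $x_i$ of a set $J$ a weight $\omega_i^2$. Let $d_M^2(x,J)$ be the squared Mahalanobis distance computed from the weighted mean and covariance of $J$. By Cauchy–Schwarz,

$$q(x,J):=\sup_{f\text{ affine},\ f(x)\ne0}\frac{f(x)^2}{\sum_{i\in J}\omega_i^2f(x_i)^2}=\frac{1+d_M^2(x,J)}{\sum_{i\in J}\omega_i^2}.\tag{2}$$

The supremum also defines $q$, possibly as $+\infty$, when the covariance is singular.

Take unit weights. If $m$ copies of $\tilde x$ are inserted, (2) gives $d_M^2(\tilde x,\tilde{\mathcal C})\le n/m$, however distant $\tilde x$ is. Two unrestricted poisons can do more. Inserting $\tilde x$ and $(n+1)\tilde x-\sum_ix_i$ moves the sample mean to $\tilde x$ and makes its score zero. Thus (1) cannot extend to our threat model with the same statistic.

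Formula (2) also suggests a remedy: $q(x,J)$ can only decrease when $J$ grows.

### 4.2 Averaged trimming

Fix a small $\varepsilon>0$, and let $\delta=\delta(\varepsilon)>0$ be the constant chosen in Lemma 7.1. Put

$$s_*=\delta k/\Lambda,\qquad s_1=\lfloor\varepsilon s_*\rfloor,\qquad h=\lfloor(1-2\varepsilon)s_*\rfloor.$$

After the attack, the defender draws independent weights $\omega_i^2\sim\chi^2_{d+\nu}/(d+\nu)$. For $\nu=\infty$, all weights equal one. This choice makes $\omega_iY_i$ standard Gaussian.

**Definition 4.1 (Trimmed scores).** For a weighted multiset $\mathcal T$, let

$$L_s(\mathcal T)=\max_{J\subseteq\mathcal T,\ |J|=n-s}\log q(x,J),\qquad\bar L(\mathcal T)=\frac1h\sum_{s=s_1}^{s_1+h-1}L_s(\mathcal T).$$

Trimming introduces a bias, which we remove by calibration. Consider a clean reference sample with $\mu=0$, $\Sigma=I$ and query $ae_1$. Let $\mathcal G$ be the event that

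$$\frac{1+a^2}{(1+\varepsilon)k}\le q(ae_1,J)\le\frac{1+a^2}{(1-\varepsilon)k}\quad\text{for all }a\in\mathbb R\text{ and all }|J|\ge n-s_*.\tag{3}$$

Define $g(a)=\mathbb E[\bar L\mid\mathcal G]$. This function involves no unknown parameter. Lemma 7.2 shows that it is continuous, strictly increasing and unbounded on $[0,\infty)$.

> **Algorithm 1: Averaged trimming**
>
> **Input:** poisoned class $\tilde{\mathcal C}$, query $x$, and $n,\nu,\varepsilon$.
>
> 1. Draw the weights and compute $\bar L(\tilde{\mathcal C})$.
> 2. Solve $g(\hat a)=\bar L(\tilde{\mathcal C})$ for $\hat a\ge0$. If there is no solution, set $\hat a=0$.
> 3. Return $\hat\Delta(x)=\hat a^2$.

The algorithm does not need to know $m$.

### 4.3 Theoretical understandings

We address two questions. **(Q1)** How accurate is averaged trimming? **(Q2)** Can another defender do better?

**Theorem 4.2 (Mahalanobis distance under adaptive poisoning).** Fix $\varepsilon\in(0,\varepsilon_0]$, where $\varepsilon_0$ is an absolute constant. There are $\delta,c,C>0$, depending only on $\varepsilon$, with the following property. For every class and query in Section 3, and every attack with budget $1\le m\le\varepsilon\delta k/\Lambda$, Algorithm 1 satisfies

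$$\mathbb P\left(\operatorname{err}(x)>\frac{Cm}{n-d}\log\frac{en}{n-d}+t\right)\le Ce^{-ct^2(n-d)},\qquad0<t\le1.$$

The proof is in Appendix 7.1. An attack shifts the trimming level by at most $m$, so its effect on the average telescopes. The remaining work is to show that the clean average fluctuates on the scale $k^{-1/2}$, even when $k\ll n$.

For $d=\nu=2$ and large $n$, the theorem gives the guarantee (1) for $\hat\Delta$ and $t\le1$, with $\sqrt n$ arbitrary poisons in place of one fixed poison. We turn next to (Q2).

**Theorem 4.3 (Lower bound for every defender).** Let $1\le m\le n-d$. For every estimator, possibly randomized, there are a Gaussian class and an attack such that

$$\mathbb P\left(\operatorname{err}(x)>c\left[\frac1{\sqrt{n-d}}+\frac m{n-d}\log\frac{en}{n-d}\right]\right)\ge\frac16.$$

Here $c>0$ is absolute. The attack inserts at most $m$ points and deletes none.

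The proof is in Appendix 7.2. It couples clean samples from classes with different values of $\Delta(x)$ so that, with constant probability, they differ in at most $m$ points. The two theorems give the consistency criterion stated in the introduction.

**Theorem 4.4 (Exact constant).** Suppose that $k/n\to0$ and that

$$e_n:=\frac{2m}{k}\log\frac nk\qquad\text{satisfies}\qquad e_n\to0,\quad e_n\sqrt k\to\infty.$$

Fix $\eta\in(0,1)$.

1. For sufficiently small $\varepsilon=\varepsilon(\eta)$, Algorithm 1 satisfies $\mathbb P(\operatorname{err}(x)>(1+\eta)e_n)\to0$, uniformly over classes, queries and attacks with budget $m$.
2. Every sequence of estimators satisfies $\liminf_n\sup\mathbb P(\operatorname{err}(x)>(1-\eta)e_n)\ge\eta/12$, where the supremum is over Gaussian classes and attacks with budget $m$.

The proof is in Appendix 7.3.

**Remark 4.5 (One poison can suffice).** For clean Gaussian data, $n-d\to\infty$ is enough for consistency. If $n-d=O(\log n)$, Theorem 4.3 shows that one adaptive poison rules out consistency for every estimator.

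**Remark 4.6 (Scope).** The lower bounds concern Gaussian classes and poisons that need not share a trigger. We do not claim optimality for each finite $\nu$. Algorithm 1 searches over subsets, and we do not give a polynomial-time implementation.

## 5 Application to boundary sampling

CBS selects its poisons using a model trained on the data, so the selected points are not independent of the target class. The exponential tail in Theorem 4.2 accommodates this dependence.

**Corollary 5.1 (Detection under any selection rule).** Let the target class be uniform on a ball of radius $r$. Suppose that any rule selects $m$ poisons from $N$ triggered candidates, the candidates being independent of $\mathcal C$. Assume $m+1\le\varepsilon\delta k/\Lambda$. For $0<t\le1$, put $u=C(m+1)\Lambda/k+t$, and flag $x$ when $1+\hat\Delta(x)>(d+3)e^u$.

With probability at least $1-C(n+N)e^{-ct^2k}$, no clean point is flagged and every poison with $\|\tilde x-\mu\|\ge re^{2u}$ is flagged.

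The proof is in Appendix 7.4. When $k\gg m\Lambda+\log(n+N)$, a poison can therefore escape only by lying inside the target ball or within distance $o(r)$ of it. Proximity to the target class, which motivates CBS, remains necessary even when the poisons are chosen jointly to mask one another.

## 6 Conclusion

We extended the Mahalanobis guarantee of He et al. from one fixed poison in the plane to adaptive poisoning in high dimension. For Gaussian classes, the resulting rate is optimal among all estimators, and so is its leading constant in the regime of Theorem 4.4. Whether an efficient algorithm attains this rate remains open.

## References

- Baraniuk, R., Davenport, M., DeVore, R. & Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.
- Candès, E. & Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inf. Theory* 51.
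- Carlen, E. & Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA* 19.
- Chen, M., Gao, C. & Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.
- Davies, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. *Ann. Statist.* 15.
- Diakonikolas, I. & Kane, D. (2023). *Algorithmic High-Dimensional Robust Statistics*. Cambridge.
- El Karoui, N. & Kösters, H. (2011). Geometric sensitivity of random matrix results. arXiv:1105.1404.
- Fan, Z., Ma, R., Paquette, E. & Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
- Flynn, D., Goldhirsh, H. Y., Keating, J. P. & Seroussi, I. (2026). When stronger triggers backfire. arXiv:2605.22481.
- Gu, T., Dolan-Gavitt, B. & Garg, S. (2017). BadNets. arXiv:1708.06733.
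- Hayase, J., Kong, W., Somani, R. & Oh, S. (2021). SPECTRE: Defending against backdoor attacks using robust statistics. *ICML*.
- He, P., Xing, Y., Xu, H., Ren, J., Cui, Y., Zeng, S., Tang, J., Yamada, M. & Sabokrou, M. (2024). Stealthy backdoor attack via confidence-driven sampling. *TMLR*. arXiv:2310.05263.
- Klartag, B. & Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.
- Ma, R. & Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory* 32.
- Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge.
- Minasyan, A. & Zhivotovskiy, N. (2023). Statistically optimal robust mean and covariance estimation for anisotropic Gaussians. arXiv:2301.09024.
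- Ozminkowski, S., Jiang, H. & Neykov, M. (2026). Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840.
- Rousseeuw, P. (1984). Least median of squares regression. *JASA* 79.
- Rousseeuw, P. & van Zomeren, B. (1990). Unmasking multivariate outliers and leverage points. *JASA* 85.
- Seddik, I. & Seddik, M. E. A. (2026). Why backdooring neural networks is so easy? arXiv:2609.36117.
- Tran, B., Li, J. & Madry, A. (2018). Spectral signatures in backdoor attacks. *NeurIPS*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge.
- Verzelen, N. (2012). Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. *Electron. J. Stat.* 6.
- Villani, C. (2003). *Topics in Optimal Transportation*. AMS.

## 7 Appendix

### 7.1 Proof of Theorem 4.2

Here $c,C$ may depend on $\varepsilon$, while $c_0$ and the constants in $O(\varepsilon)$ are absolute. We use three standard facts, in which $0<\eta<1$.

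- **(F1)** Take $N$ independent vectors in $\mathbb R^j$ with identity second-moment matrix and sub-Gaussian norm bounded by an absolute constant. Their empirical second-moment matrix is within $\eta$ of $I$ in operator norm, except with probability $2\cdot9^je^{-c_0\eta^2N}$ (Vershynin, 2018, proof of Theorem 4.6.1).
- **(F2)** Let $P$ project onto a uniformly random $l$-dimensional subspace of $\mathbb R^N$. Then $\|Pv\|^2\in(1\pm\eta)(l/N)\|v\|^2$ for all $v$ in a fixed $j$-dimensional subspace, except with probability $2\cdot9^je^{-c_0\eta^2l}$. This is Vershynin (2018, Lemma 5.3.2) combined with a net, as in Baraniuk et al. (2008).
- **(F3)** Let $G$ be standard Gaussian and let $O$ be an independent Haar matrix in $SO(n)$. Every 1-Lipschitz function of $(G,\sqrt nO)$, for the Euclidean norm, deviates from its mean by more than $u$ with probability at most $2e^{-c_0u^2}$. This follows by tensorizing their log-Sobolev inequalities (Meckes, 2019, Chapter 5).

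**Standardization.** The scores are affine invariant and $Y_i$ is rotation invariant. We may therefore assume $\mu=0$, $\Sigma=I$ and $x=ae_1$, with $a=\sqrt{\Delta(x)}$. Assign independent weights also to the deleted clean points.

The matrix with rows $\omega_i(1,Y_i^\top)$ has the form $Z=[\omega,y,\xi]$. Here $y$ is one column and $[y,\xi]$ is a standard Gaussian $n\times d$ matrix. For finite $\nu$, each row is obtained from a standard Gaussian $G\in\mathbb R^{d+\nu}$ as

$$\left(\|G\|/\sqrt{d+\nu},\,G_1,\dots,G_d\right).$$

Thus the rows satisfy (F1), and $Z$ is a $\sqrt2$-Lipschitz function of Gaussian variables. Moreover, $\mathbb E(\omega_i-1)^2\le2/d$, and $\|\omega-\mathbf1\|$ is $d^{-1/2}$-Lipschitz in those variables. Hence

$$\mathbb P\left(\|\omega-\mathbf1\|>3\sqrt{n/d}\right)\le e^{-n}.\tag{4}$$

For any $n\times(d+1)$ matrix $[V,\Xi]$, where $V$ has two columns, define a symmetric $2\times2$ matrix $M_J$ by

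$$\theta^\top M_J\theta=\min_w\|(V\theta+\Xi w)_J\|^2.\tag{5}$$

This depends on $\Xi$ only through its column span. For the matrix $Z$, formula (2) reads $q(ae_1,J)=(1,a)M_J^{-1}(1,a)^\top$.

Call $[V,\Xi]$ **regular** if, for all $|J|\ge n-s_*$ and all unit $\theta$, the minimum in (5) lies in $(1\pm\varepsilon)k$ and is attained at some $\|w\|\le6$.

When $d$ is close to $n$, the matrix $\xi$ is badly conditioned, so we change the basis of its span. Let $\varepsilon'$ be a small absolute multiple of $\varepsilon^2$.

- If $d\le\varepsilon'n$, put $Z^\circ=Z^\bullet=Z$.
- Otherwise, put $\Xi=\sqrt n\,\xi(\xi^\top\xi)^{-1/2}$, $Z^\circ=[\omega,y,\Xi]$ and $Z^\bullet=[\mathbf1,y,\Xi]$.

In both cases, $Z^\circ$ has the same matrices $M_J$ as $Z$, and (F3) applies to Lipschitz functions of $Z^\bullet$.

**Lemma 7.1 (Regularity).** Suppose that $\delta=\delta(\varepsilon)\le\varepsilon/20$ is sufficiently small and $s_*\ge1$. With probability at least $1-Ce^{-ck}$, the matrix $Z^\circ$ is regular and $\|Z^\circ-Z^\bullet\|_F\le C$. In particular, $\mathcal G$ holds.

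*Proof.* The logarithm of the number of sets $S\subseteq[n]$ with $|S|\le s_*$ is at most

$$s_*\log(en/s_*)\le\delta k\,(2+\log(1/\delta)).$$

For small $\delta$, we can thus take a union bound over all $S$ of events with probability $C9^{s_*}e^{-ck}$. Also, $s_*\ge1$ implies $k\ge1/\delta$, so $k$ may be assumed larger than any prescribed function of $\varepsilon$. Write $J=S^c$.

Suppose first that $d\le\varepsilon'n$. By (F1), $\|Z_J^\top Z_J/|J|-I\|\le\varepsilon/4$ for all these $J$, with the required probability. Since $|J|/k\in1\pm\varepsilon/4$, for unit $\theta$ we get

$$\|Z_J(\theta,w)\|^2\in(1\pm\varepsilon)k(1+\|w\|^2).$$

This implies regularity.

Now suppose that $d>\varepsilon'n$. By (4), we may assume $\|\omega-\mathbf1\|\le C$. Put $V=[\omega,y]$ and $V_0=[\mathbf1,y]$. Let $P_S$ project onto $(\operatorname{range}\xi+\mathbb R^S)^\perp$, and let $P=P_\emptyset$. Then $\theta^\top M_J\theta=\|P_SV\theta\|^2$.

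The range of $P_S$ is a uniform subspace of $\mathbb R^J$ of dimension $k+1-|S|$, independent of $y$. Apply (F1) to the rows of $(V_0)_J$ and (F2) to its column span. This gives $\|P_SV_0\theta\|^2\in(1\pm\varepsilon/2)k$ for all $S$ and unit $\theta$. Replacing $V_0$ by $V$ changes the norm by at most $C$, so $\theta^\top M_J\theta\in(1\pm\varepsilon)k$. We also obtain $\|V\|\le2\sqrt n$.

Applying (F2) to the coordinate subspaces gives

$$\|P\zeta\|^2\ge(1-\varepsilon)\frac kn\|\zeta\|^2\quad\text{whenever }|\operatorname{supp}\zeta|\le s_*.\tag{6}$$

A minimizer $w$ in (5) satisfies $V\theta+\Xi w=P_SV\theta+\zeta$ for some $\zeta\in\mathbb R^S$. Applying $P$ gives $P\zeta=(P-P_S)V\theta$, so $\|P\zeta\|\le\|PV\theta\|$. By (6), $\|\zeta\|\le2\sqrt n$. Therefore $\sqrt n\|w\|=\|\Xi w\|\le6\sqrt n$. ∎

**Lemma 7.2 (Calibration).** The function $g$ is continuous, and for $0\le a\le a'$,

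$$g(a')-g(a)\ge(1-O(\varepsilon))\log\frac{1+a'^2}{1+a^2}.$$

*Proof.* Put $\lambda(a)=\log(1+a^2)$ and $\lambda_J(a)=\log q(ae_1,J)$. On $\mathcal G$ we have $kM_J^{-1}=I+O(\varepsilon)$. Direct differentiation gives

$$\lambda_J''=\lambda''+O(\varepsilon)\ \text{ on }[-\tfrac12,\tfrac12],\qquad\lambda_J'=(1+O(\varepsilon))\lambda'\ \text{ on }[\tfrac12,\infty).$$

On the first interval, $\lambda''\ge0.96$. Hence, for an absolute constant $K$, the function $\lambda_J-(1-K\varepsilon)\lambda$ is convex on the first interval and nondecreasing on the second. Maxima and averages preserve both properties, so $g-(1-K\varepsilon)\lambda$ has them too.

The reflection $y\mapsto-y$ preserves the law of $Z$ and the event $\mathcal G$. Thus $g$ is even, and convexity gives monotonicity on $[0,\frac12]$ as well. Continuity holds because the $\lambda_J$ are uniformly Lipschitz on $\mathcal G$. ∎

**Lemma 7.3 (Concentration).** For $0<t\le1$,

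$$\mathbb P(|\bar L(\mathcal C)-g(a)|>t)\le Ce^{-ct^2k}.$$

*Proof.* Let $e=(1,a)/\sqrt{1+a^2}$. For a regular matrix $[V,\Xi]$, set

$$\psi_J=\min\{\|(V\theta+\Xi w)_J\|:\langle\theta,e\rangle=1\}=(e^\top M_J^{-1}e)^{-1/2}.$$

Regularity gives $\psi_J^2\in(1\pm\varepsilon)k$ and a minimizer with $\|\theta\|\le2$ and $\|w\|\le12$. Evaluating one matrix at the minimizer for another shows that $\psi_J$ is 13-Lipschitz on the set of regular matrices.

Since $\log q=\log(1+a^2)-2\log\psi_J$, the function $\bar L$ is $C/\sqrt k$-Lipschitz on that set. Extend it to a function $F$ on all matrices with the same Lipschitz constant. On the event of Lemma 7.1,

$$|\bar L(\mathcal C)-F(Z^\bullet)|=|F(Z^\circ)-F(Z^\bullet)|\le C/\sqrt k.$$

By (F3), the claimed bound holds with $g(a)$ replaced by $g_0=\mathbb EF(Z^\bullet)$. Values $t\le C/\sqrt k$ are covered by enlarging the prefactor.

On $\mathcal G$, the variable $\bar L(\mathcal C)$ lies in a deterministic interval of length at most $3\varepsilon$. For large $k$, the bound just proved puts $g_0$ within $1/2$ of this interval. Thus $|\bar L(\mathcal C)-g_0|\le1$ on $\mathcal G$. Integrating the tail and using $\mathbb P(\mathcal G)\ge1/2$ gives $|g(a)-g_0|\le C/\sqrt k$, which completes the proof. ∎

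*Proof of Theorem 4.2.* The hypothesis gives $1\le m\le s_1$ and $h\ge(1-3\varepsilon)s_*$.

Every subset of $\tilde{\mathcal C}$ of size $n-s$ contains at least $n-s-m$ clean points. Every subset of $\mathcal C$ of size $n-s+m$ retains at least $n-s$ points after the attack. Monotonicity of $q$ therefore gives

$$L_{s-m}(\mathcal C)\le L_s(\tilde{\mathcal C})\le L_{s+m}(\mathcal C).$$

For $s$ in the averaging window, all these indices lie in $[0,s_*]$. Work on $\mathcal G$, subtract $L_s(\mathcal C)$, and sum over the window. Each nonnegative increment $L_{i+1}(\mathcal C)-L_i(\mathcal C)$ occurs at most $m$ times on either side. Consequently,

$$|\bar L(\tilde{\mathcal C})-\bar L(\mathcal C)|\le\frac mhR,\qquad R:=L_{\lfloor s_*\rfloor}(\mathcal C)-L_0(\mathcal C).$$

Lemma 7.2 now yields

$$\operatorname{err}(x)\le(1+O(\varepsilon))\left(\frac{m\Lambda}{\delta k}R+|\bar L(\mathcal C)-g(a)|\right).\tag{7}$$

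This remains valid when $\bar L(\tilde{\mathcal C})<g(0)$ and $\hat a=0$. By (3), $R\le3\varepsilon$. Lemmas 7.1 and 7.3 finish the proof. ∎

### 7.2 Proof of Theorem 4.3

Put $p=k+1$. Let $\Omega$ be the set of $n\times p$ matrices $U$ with orthonormal columns such that any $p$ rows are linearly independent. It is relatively open and has full Haar measure. On the Polish space $\Omega\times\mathbb R^p$, define

$$\rho((U,z),(U',z'))=\begin{cases}\min\{|\operatorname{supp}v|:z'-z=U^\top v\},&U=U',\\p,&U\ne U'.\end{cases}$$

This is a metric bounded by $p$. For an integer $j<p$, the condition $\rho\le j$ says that $U=U'$ and that $z'-z$ together with some $j$ rows of $U$ has rank at most $j$. This condition is closed, so $\rho$ is lower semicontinuous.

Write $\gamma_\sigma=N(0,\sigma^2I_p)$ and $\pi_\sigma=\mathrm{Haar}\otimes\gamma_\sigma$.

**Lemma 7.4 (From couplings to attacks).** Let $b\le k$ be an integer and let $\sigma>1$. Suppose that $\pi_1$ and $\pi_\sigma$ have a coupling with $\mathbb P(\rho\le b)>\kappa$. For every estimator and every $t<\log\sigma$, some Gaussian class and attack give $\mathbb P(\operatorname{err}(x)>t)\ge\kappa/2$. The attack can be chosen to use at most $b$ insertions, or at most $\lceil b/2\rceil$ replacements.

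*Proof.* By translation, take $x=e_1$. Consider the data matrix $[y,\xi]$, where $\xi$ is a standard Gaussian $n\times(d-1)$ matrix and

$$y=\xi\beta+\varsigma\,G,\qquad G\sim N(0,I_n).$$

For each $\beta$, its rows form a centered Gaussian class with $\Delta(x)=\varsigma^{-2}$. We compare the noise levels $\varsigma_0$ and $\sigma\varsigma_0$. Choose $\varsigma_0$ so small that the two values of $\log(1+\Delta)$ differ by more than $2t$. Under both hypotheses, use the prior $\beta\sim N(0,\tau^2I)$.

Let $U$ be a uniformly random orthonormal basis of $\ker\xi^\top$. It is Haar distributed. Given $(\xi,U)$, we can write $y=Uz+w$ with independent

$$z\sim\gamma_\varsigma,\qquad w\sim N(0,K_\varsigma),\qquad K_\varsigma=\tau^2\xi\xi^\top+\varsigma^2(I-UU^\top).$$

Couple $(U,z)$ and $(U',z')$ by rescaling the assumed coupling. On $\{\rho\le b\}$ we have $U=U'$, so we may take $\xi'=\xi$. Choose $v$ with at most $b$ nonzero entries and $z'-z=U^\top v$. Then $y'=y+v$ provided that $w'=w+(I-UU^\top)v$.

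For fixed $(\xi,U,v)$, the total variation distance between $N((I-UU^\top)v,K_{\varsigma_0})$ and $N(0,K_{\sigma\varsigma_0})$ tends to zero as $\tau\to\infty$. Couple these laws maximally. By dominated convergence, for some finite $\tau$ the two data matrices differ in at most $b$ rows with probability at least $\kappa$.

Under either hypothesis, the attacker samples the other matrix from its conditional law in this coupling. If at most $b$ rows differ, it inserts those rows of the other matrix, and otherwise it does nothing. In the first case both hypotheses produce the same multiset. Alternatively, both can produce the same hybrid matrix with at most $\lceil b/2\rceil$ replacements.

On identical data and with identical randomness, the estimator errs by more than $t$ under at least one hypothesis. The two failure probabilities, averaged over $\beta$, therefore sum to at least $\kappa$. ∎

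Write the rows of $U$ as $\sqrt{c_i}\,u_i^\top$, with $\|u_i\|=1$. Then

$$\sum_ic_iu_iu_i^\top=I_p,\qquad\sum_ic_i=p.\tag{8}$$

We need two known variance bounds. The first is a linearized Brascamp–Lieb inequality (see Carlen & Cordero-Erausquin, 2009). The second uses the spherical Radon transform, as in Klartag & Regev (2011).

**Lemma 7.5 (Variance bounds).**

1. If a measurable $F:\mathbb R^p\to\mathbb R$ has oscillation at most one on every line parallel to any $u_i$, then $\operatorname{Var}_{\gamma_\sigma}F\le p/4$.
2. If $O_1,\dots,O_n$ are the rows of a Haar orthogonal matrix and $f$ is square integrable, then $\operatorname{Var}\sum_if(O_i)\le2n\operatorname{Var}f(O_1)$.

*Proof.* For part 1, note that $F$ is bounded because the $u_i$ span $\mathbb R^p$. Let $\Pi_i=I-u_iu_i^\top$, and let $E_i$ denote conditional expectation given $\Pi_iz$. On the Hermite chaos of degree $j\ge1$, identified with symmetric tensors, $E_i$ acts as $\Pi_i^{\otimes j}$. We have

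$$I-\Pi_i^{\otimes j}\succeq u_iu_i^\top\otimes I^{\otimes(j-1)}.$$

Multiply by $c_i$ and sum using (8). This gives $\operatorname{Var}F\le\sum_ic_i\mathbb E(F-E_iF)^2\le p/4$.

For part 2, the operator $f\mapsto\mathbb E[f(O_2)\mid O_1]$ averages over equators. It annihilates odd spherical harmonics, and its eigenvalue in degree $2j\ge2$ is

$$(-1)^j\prod_{l=1}^j\frac{2l-1}{n+2l-3}.$$

Each has modulus at most $1/(n-1)$. Hence $|\operatorname{Cov}(f(O_1),f(O_2))|\le\operatorname{Var}f(O_1)/(n-1)$, and the claim follows. ∎

The next lemma is the source of the logarithm. It shows that changing about one observation can multiply the noise level by nearly $(n/k)^{1/k}$.

**Lemma 7.6 (Coupling bound).** Let $\ell>0$, let $j\ge1$ be an integer, and put $H(\ell)=e^\ell\sqrt{\pi(1+2\ell)}$. There is a coupling of $\pi_1$ and $\pi_{\exp(j\ell/k)}$ with

$$\mathbb E\rho\le j\left(1+2\sqrt{pH(\ell)/n}\right).$$

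*Proof.* We use Kantorovich–Rubinstein duality for a bounded lower semicontinuous metric on a Polish space (Villani, 2003, Theorems 1.3 and 1.14). It states that the minimum of $\mathbb E\rho$ over couplings is attained and equals the supremum of differences of expectations of measurable 1-Lipschitz functions.

Put $\sigma=e^{\ell/k}$. By scaling and telescoping, it suffices to show that every such function $F$ satisfies

$$\left|\int F\,d\pi_1-\int F\,d\pi_\sigma\right|\le1+2\sqrt{pH(\ell)/n}.\tag{9}$$

*Step 1: a move in one direction.* Fix a unit vector $u\in\mathbb R^p$. Independently draw $T\sim\chi_p$, a uniform point $v$ of the $k$-dimensional unit ball in $u^\perp$, and a fair sign. Set

$$z=T\left(v\pm\sqrt{1-\|v\|^2}\,u\right),\qquad z'=T\left(v\pm\sqrt{\sigma^2-\|v\|^2}\,u\right).$$

Then $z'-z$ is parallel to $u$.

Let $\alpha$ denote the angle between a point and $u$, and let $\bar c$ be the mean of $|\cos\alpha|$ on the unit sphere. Since $\bar c\,\mathbb ET=\sqrt{2/\pi}$, we have $\bar c^{-2}\le\pi p/2$. Projection from the sphere to $u^\perp$ has Jacobian $|\cos\alpha|$. Thus $z$ has density

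$$\phi_u=|\cos\alpha|/\bar c$$

relative to $\gamma_1$, which is the classical cosine law for random lines. The vector $z'/\sigma$ has the law of $z$ conditioned on $\sin\alpha\le1/\sigma$, an event of probability $\sigma^{-k}=e^{-\ell}$. Hence $z'$ has density

$$\phi'_u=e^\ell\,\frac{|\cos\alpha|}{\bar c}\,\mathbf1\{\sin\alpha\le1/\sigma\}$$

relative to $\gamma_\sigma$. Under the law of $z'$,

$$\mathbb E\cos^2\alpha=1-\frac{k}{\sigma^2(k+2)}\le\frac{2\ell}k+\frac2{k+2}.$$

Using Cauchy–Schwarz under that law, and $p\le2k$, we obtain

$$\int(\phi'_u)^2\,d\gamma_\sigma=\frac{e^\ell}{\bar c}\,\mathbb E|\cos\alpha|\le H(\ell).$$

Also, $\int\phi_u^2\,d\gamma_1=1/(p\bar c^2)\le H(\ell)$. Both densities depend only on $\alpha$. At any fixed nonzero point, they therefore have mean one and second moment at most $H(\ell)$ when $u$ is uniform.

*Step 2: averaging over the available directions.* Define the probability densities

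$$D_U=\frac1p\sum_ic_i\phi_{u_i},\qquad D'_U=\frac1p\sum_ic_i\phi'_{u_i}.$$

A move parallel to $u_i$ has $\rho$-length at most one. Step 1 gives, for every $U$,

$$\left|\int F(U,\cdot)D_U\,d\gamma_1-\int F(U,\cdot)D'_U\,d\gamma_\sigma\right|\le1.\tag{10}$$

For Haar $U$, the direction $u_i$ is uniform and independent of $c_i$. Moreover,

$$\mathbb Ec_i=\frac pn,\qquad\mathbb Ec_i^2=\frac{p(p+2)}{n(n+2)}\le\frac{2p^2}{n^2}.$$

View $U$ as the first $p$ columns of a Haar orthogonal matrix. For each $z\ne0$, we have $\mathbb E_UD_U(z)=1$, and Lemma 7.5(2) gives $\operatorname{Var}_UD_U(z)\le4H(\ell)/n$.

Since $\int(D_U-1)\,d\gamma_1=0$ for each $U$, we may center $F(U,\cdot)$. Lemma 7.5(1) and Cauchy–Schwarz then give

$$\mathbb E_U\left|\int F(U,\cdot)(D_U-1)\,d\gamma_1\right|\le\sqrt{\frac p4}\sqrt{\frac{4H(\ell)}n}.$$

The same bound holds for $D'_U$ and $\gamma_\sigma$. Adding both to (10) proves (9). ∎

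*Proof of Theorem 4.3.* We exhibit three couplings of $\pi_1$ and $\pi_\sigma$, each with $\mathbb P(\rho\le m)\ge0.4$. We use the consequence of Pinsker's inequality

$$\operatorname{TV}(N(0,I_l),N(0,\sigma^2I_l))\le\sqrt{l/2}\,\log\sigma.$$

Let $C_0$ be a sufficiently large absolute constant.

1. Take $\log\sigma=1/(2\sqrt k)$. A maximal coupling has $\rho=0$ with probability at least $1/2$.
2. If $n/k\le C_0$, take $\log\sigma=m/(2n)$. Couple $N(0,I_n)$ and $N(0,\sigma^2I_n)$ maximally in each coordinate, and apply the same independent $U^\top$ to both. Then $\mathbb E\rho\le m/2$, so $\mathbb P(\rho\le m)\ge1/2$.
3. If $n/k>C_0$, use Lemma 7.6 with $\ell=\frac12\log(n/k)$ and $j=\lceil m/2\rceil$. Here $pH(\ell)/n\le1/100$, so Markov's inequality gives $\mathbb P(\rho\ge m+1)\le1.2j/(m+1)\le0.6$. Also, $\log\sigma\ge\frac m{4k}\log\frac nk$.

The largest available value of $\log\sigma$ is at least an absolute multiple of $k^{-1/2}+m\Lambda/k$. Apply Lemma 7.4 with $b=m$ and $\kappa=1/3$. ∎

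### 7.3 Proof of Theorem 4.4

The assumptions imply $k\to\infty$, $\Lambda\sim\log(n/k)\to\infty$ and $m=o(k/\Lambda)$.

**Upper bound.** Fix $\varepsilon$. By (7) and Lemma 7.3, it suffices to prove that, with probability tending to one,

$$R\le(1+O(\varepsilon))\,2\delta.\tag{11}$$

Eventually $d>\varepsilon'n$. We use the notation from that case of Lemma 7.1 and work on its good event, including (6).

Put $B=\sqrt{2s_*\Lambda}=\sqrt{2\delta k}$ and $\|v\|_*=\max_{|S|\le s_*}\|v_S\|$. For a standard Gaussian $G\in\mathbb R^n$, Gaussian concentration and a union bound give

$$\|G\|_*\le\sqrt{s_*}+\sqrt{2s_*\log(en/s_*)}+O_{\mathbb P}(1)=(1+o_{\mathbb P}(1))B.\tag{12}$$

Fix a unit $\theta$ and let $v=V_0\theta$. Then $\|v\|_*=O_{\mathbb P}(B)$. Also, $\|v\|^2/n$ and $\|Pv\|^2/k$ tend to one in probability. Since $P$ is rotation invariant and independent of $v$, we can represent

$$Pv=\frac{\|Pv\|^2}{\|v\|^2}\,v+A\,\frac{G^\perp}{\|G^\perp\|},\qquad0\le A\le\|Pv\|,$$

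where $G^\perp$ is the projection of $G$ onto $v^\perp$. The first term has $\|\cdot\|_*$-norm $O_{\mathbb P}(Bk/n)$. For the second, use (12), $\|G-G^\perp\|=O_{\mathbb P}(1)$ and $\|G^\perp\|/\sqrt n\to1$. Since $k/n\to0$, this yields

$$\|PV_0\theta\|_*\le(1+o_{\mathbb P}(1))\,B\sqrt{k/n}.$$

The left side is a seminorm in $\theta$. An $\varepsilon$-net of the circle makes the bound uniform at the cost of a factor $1+O(\varepsilon)$.

The matrix $P-P_S$ projects onto $P\mathbb R^S$. By (6), for nonempty $S$ with $|S|\le s_*$,

$$\|(P-P_S)V_0\theta\|=\max_{0\ne\zeta\in\mathbb R^S}\frac{\langle PV_0\theta,\zeta\rangle}{\|P\zeta\|}\le(1+O(\varepsilon))B.$$

Replacing $V_0$ by $V$ costs at most $C=o(B)$. Hence, for all $|J|\ge n-s_*$,

$$M_J\succeq M_{[n]}-(1+O(\varepsilon))B^2I\succeq\big(1-(1+O(\varepsilon))2\delta\big)M_{[n]}.$$

Inverting, taking logarithms and using $\delta\le\varepsilon$ proves (11). All estimates are uniform in $a$ and $\nu$.

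**Lower bound.** Apply Lemma 7.6 with

$$\ell=(1-\eta/2)\log(n/k),\qquad j=\lceil2m(1-\eta/4)\rceil.$$

Then $pH(\ell)/n\to0$ and $j/(2m+1)\le1-\eta/6$. Markov's inequality gives $\mathbb P(\rho\le2m)\ge\eta/6-o(1)$. Moreover, $j\ell/k>(1-\eta)e_n$, and eventually $2m\le k$. The replacement version of Lemma 7.4, with $b=2m$, completes the proof. ∎

### 7.4 Proof of Corollary 5.1

Theorem 4.2 applies to each of the $N$ candidates, whether or not it is selected. For a clean point $x_i$, form an auxiliary clean sample by replacing $x_i$ with an independent copy. This sample is independent of $x_i$, and $\tilde{\mathcal C}$ arises from it by an attack with budget $m+1$. Thus the theorem also applies to the query $x_i$.

By a union bound, $\operatorname{err}(x)\le u$ at all $n+N$ points with the stated probability. Every clean point has $1+\Delta\le d+3$ and is therefore not flagged. A poison with $\|\tilde x-\mu\|\ge re^{2u}$ satisfies

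$$1+\Delta(\tilde x)\ge1+(d+2)e^{4u}>(d+3)e^{2u},$$

by the arithmetic–geometric mean inequality, so it is flagged. ∎
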